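\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Descent to Clarke's multiplier rule in nonsmooth nonconvex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Subgradient and bundle methods for Lipschitz multiobjective problems stop at substationary points, where zero lies in the convex hull of the separate subdifferentials. Clarke's multiplier rule is stronger: zero must be a subgradient of one weighted sum of the objectives. There are problems on which every point is substationary, while the multiplier rule holds exactly on the Pareto set. We give descent methods that certify the multiplier rule, up to a Goldstein radius $\eps$ and a tolerance $\delta$, at a point that is no worse than the starting point in any objective. For two objectives, the expected number of evaluations is $O(\eps^{-1}\delta^{-3}\log(1/\delta))$, independently of the dimension. This is within a logarithm of the known lower bound for a single objective. For any number of objectives, the cost is $O(\eps^{-1}\delta^{-3})+\widetilde O(\delta^{-4})$, which is again optimal up to logarithms when $\eps\asymp\delta$. The additive term disappears if one counts rounds of parallel evaluations. Only Lipschitz continuity is needed. For weakly upper semismooth objectives, Mifflin's line search yields a deterministic version. We also show that no deterministic method using arbitrary subgradients of the separate objectives can reach the multiplier rule at a dimension-free cost.

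\section{Introduction}
Suppose that two partners revise a joint operating plan, and that a revision is acceptable only if neither of them loses by it. Payments between the partners, such as tariffs or penalties, typically have kinks, and they enter the two costs with opposite signs. Each cost is then nonsmooth, although the kinks cancel in the total. A method that examines the costs one at a time cannot see the cancellation, and it may stop at a plan that both partners would like to leave.

We study the problem
\begin{equation}\label{mop}
\min\ F(x)=(f_1(x),\ldots,f_p(x))\quad\text{s.t.}\quad x\in\R^n,
\end{equation}
with locally Lipschitz objectives. Let $\Lambda$ be the unit simplex in $\R^p$, and write $f_\lambda:=\sum_i\lambda_if_i$ for $\lambda\in\Lambda$. A point $x$ is \emph{substationary} if
\begin{equation}\label{sub}
0\in\conv\textstyle\bigcup_{i=1}^p\partial f_i(x).
\end{equation}
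Clarke's multiplier rule \cite[Section 6.1]{Clarke} states that a Pareto optimal point satisfies
\begin{equation}\label{crit}
0\in\partial f_\lambda(x)\quad\text{for some }\lambda\in\Lambda.
\end{equation}
We call such points \emph{critical}. The sum rule shows that \eqref{crit} implies \eqref{sub}, and the two conditions agree for convex or smooth objectives. In the nonsmooth nonconvex case, they can be far apart (Section~\ref{sec:ex}).

One approach to \eqref{mop} is scalarization. Minimizing a fixed $f_\lambda$ leads to \eqref{crit}, but it may increase some objectives. Descent methods avoid this loss. They include the proximal bundle method of M\"akel\"a, Karmitsa and Wilppu \cite{MKW}, and the Goldstein-type methods of Gebken and Peitz \cite{GP} and of Maleknia and Soleimani-damaneh \cite{MS}. The last paper, which is our starting point, improves the approximate subdifferential of each objective separately by a finite version of Mifflin's line search. For weakly upper semismooth objectives, it proves that accumulation points are substationary. All of these methods accept certificates in which different objectives are sampled on different sides of a kink, so they guarantee only \eqref{sub}. Sharper conditions are available for proximal point methods \cite{Bento}, whose steps are themselves nonsmooth nonconvex optimization problems.

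For a single objective, the cost of stationarity is well understood. Let $L$ be a Lipschitz constant and $\Delta$ the initial gap, and put
\[
\kappa:=L/\delta,\qquad M:=\Delta/(\eps\delta).
\]
Randomized methods find a point whose Goldstein $\eps$-subdifferential \cite{Gold} has an element of norm at most $\delta$ with $O(M\kappa^2)$ evaluations \cite{Zhang,Davis,CMO}. Kornowski \cite{K1} proved a matching lower bound. Deterministic methods need exponentially many evaluations in the worst case \cite{DY,K2}. Grimmer and Jia \cite{GJ} extended the upper bound to inequality constraints. Their certificate, like \eqref{sub}, combines separate subdifferentials.

In this paper, we show that descent and the multiplier rule can be had together. From any $x_0$, we compute $x$ and $\lambda\in\Lambda$ such that
\[
F(x)\le F(x_0)\qquad\text{and}\qquad \dist(0,\partial_\eps f_\lambda(x))\le\delta .
\]
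With $Q:=(1+\ln p)\kappa^2$, the expected cost is (Theorem~\ref{main})
\begin{itemize}
\item $O\big(M\kappa^2+Q\kappa^2\log(2Q)\big)$ evaluations, for every $p$;
\item $O\big((M+1)\kappa^2\log(2\kappa)\big)$ evaluations, for $p=2$;
\item $O\big(p(M+1)\kappa^2\big)$ rounds of parallel evaluations, for every $p$.
\end{itemize}
To our knowledge, these are the first complexity bounds for reaching \eqref{crit} without worsening an objective. Letting $\eps,\delta\downarrow0$ strengthens the convergence theorem of \cite{MS} from \eqref{sub} to \eqref{crit}. In the randomized version, semismoothness is no longer needed.

The difficulty is that a noncritical point need not have a common descent direction that is stable on a neighborhood. Each weighted sum has its own direction, along which the individual objectives may move $\kappa$ times faster than the weighted sum decreases. The natural remedy is a smooth approximation of the maximum, and it costs order $M\kappa^4$ (Remark~\ref{naive}). We improve on it in two ways. For general $p$, we use the decrease already obtained as a budget for longer steps. For $p=2$, we join two descent paths and translate the resulting path downhill, as in a mountain pass argument. Only one point of the translated path has to be checked, and bisection finds it.

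Several ingredients are borrowed. The null steps follow Wolfe \cite{Wolfe} and the randomized analyses in \cite{Zhang,Davis}. The deterministic line search is that of \cite{MS,Mifflin}. The weight update in Section~\ref{sec:any} is the exponential weights rule \cite{FS}, used in the manner of Blackwell's approachability theorem \cite{Blackwell}.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:step} constructs descent steps, and Section~\ref{sec:main} proves the complexity and convergence theorems. Section~\ref{sec:ex} compares the two optimality conditions, and Section~\ref{sec:con} concludes.

\section{Mathematical preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm, $\B(x,r)$ for the open ball, and $\mathbf 1$ for the vector of ones. Vector inequalities are componentwise. For a locally Lipschitz function $h$, $\partial h$ is the Clarke subdifferential, and
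\[
\partial_rh(x):=\operatorname{cl}\conv\textstyle\bigcup_{y\in\B(x,r)}\partial h(y).
\]
We use the following facts from \cite{Clarke}. The gradient exists almost everywhere and belongs to $\partial h$. The sum rule $\partial(h_1+h_2)\subset\partial h_1+\partial h_2$ holds. By upper semicontinuity, $\bigcap_{r>0}\partial_rh(x)=\partial h(x)$.

\begin{definition}
A point $x$ is \emph{$(\delta,\eps)$-critical} if $\dist(0,\partial_\eps f_\lambda(x))\le\delta$ for some $\lambda\in\Lambda$.
\end{definition}

\begin{assumption}\label{ass}
Let $S_0:=\{x:F(x)\le F(x_0)\}$. Every $f_i$ is $L$-Lipschitz on $\B(x,\eps)$ for each $x\in S_0$, where $L\ge\delta$ is known. Moreover,
\[
\Delta:=\sup_x\min_i\,\big(f_i(x_0)-f_i(x)\big)<\infty .
\]
\end{assumption}
The last condition holds as soon as one objective is bounded below. The algorithms do not need to know $\Delta$.

An \emph{evaluation} computes either the vector $F(y)$, or one gradient or subgradient of $f_\lambda$ at $y$ for a chosen $\lambda$. Each algorithm has two versions. The \emph{randomized} version requests gradients only at random points that have a density. There, all objectives are almost surely differentiable, and $\nabla f_\lambda=\sum_i\lambda_i\nabla f_i$. The \emph{deterministic} version accepts arbitrary elements of $\partial f_\lambda(y)$. It requires the objectives to be \emph{weakly upper semismooth} \cite{Mifflin}. For a function $h$, this means that
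\[
\limsup_k\xi_k^Td\ \ge\ \liminf_k\frac{h(z+t_kd)-h(z)}{t_k}
\]
whenever $t_k\downarrow0$ and $\xi_k\in\partial h(z+t_kd)$.

This property passes from the $f_i$ to every $f_\lambda$. Indeed, the sum rule gives $\xi_k=\sum_i\lambda_i\xi_{k,i}$ with $\xi_{k,i}\in\partial f_i(z+t_kd)$. Choose a subsequence on which every $\xi_{k,i}^Td$ and every difference quotient converges, and add the $p$ inequalities along it.

We quote the line search in the form needed below.

\begin{lemma}[{\cite[Algorithm 2 and Theorem 3.4]{MS}}]\label{mifflin}
Let $h$ be weakly upper semismooth, let $\|d\|=1$ and $a,\tau>0$, and suppose that $h(w+\tau d)-h(w)>-a\tau/4$. Using finitely many values and arbitrary subgradients of $h$, Mifflin's line search finds $t\in(0,\tau]$ and $\xi\in\partial h(w+td)$ with $\xi^Td\ge-a/2$.
\end{lemma}

\section{Finding a descent step}\label{sec:step}
Assumption~\ref{ass} is in force throughout this section. When a current point $x$ is given, we write $u_i(y):=f_i(y)-f_i(x)$.

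\subsection{Null steps for a fixed weight}
Fix $\lambda\in\Lambda$ and a ball $\B(c,R)$ on which all objectives are $L$-Lipschitz. An \emph{aggregate} for this weight and ball is a variable $g\in\partial_Rf_\lambda(c)$. To \emph{open} it, we set $g$ equal to the gradient of $f_\lambda$ at a uniform random point of the ball. In the deterministic version, we take any element of $\partial f_\lambda(c)$ instead.

Whenever an aggregate satisfies $\|g\|\le\delta$, the running algorithm halts and reports $(c,\lambda,g)$. We call this a \emph{certificate}. Otherwise, the aggregate has the direction $d:=-g/\|g\|$. A pair $(w,\tau)$ with $\tau\ge0$ is \emph{admissible} if $w\in\B(c,R)$ and $\|w-c\|+2\tau\le R$.

\begin{algo}[Testing an admissible pair $(w,\tau)$]\label{alg:test}\leavevmode
\begin{enumerate}
\item If $f_\lambda(w+\tau d)-f_\lambda(w)\le-\tau\|g\|/4$, the pair \emph{passes}, and $g$ is unchanged.
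\item Otherwise, take a \emph{null step}. In the randomized version, put $r:=\tau\delta/(8L)$, draw independent uniform $U\in[0,1]$ and $W\in\B(0,1)$, and set
\[
\xi:=\nabla f_\lambda(w+U\tau d+rW).
\]
In the deterministic version, obtain $\xi$ from Lemma~\ref{mifflin} with $a=\|g\|$. Replace $g$ by the least-norm point $g^+$ of the segment $[g,\xi]$.
\end{enumerate}
\end{algo}

A pair that passes decreases $f_\lambda$ by at least $\delta\tau/4$. Admissibility keeps all sampled points in the ball, so $g$ remains in $\partial_Rf_\lambda(c)$. The next lemma allows the tested pairs to lie anywhere in the ball. We will rely on this freedom.

\begin{lemma}\label{null}
Suppose that an aggregate is tested on admissible pairs, each of which may depend on the entire past. From any state, its expected number of further null steps is at most $32\kappa^2$. In the deterministic version, the bound holds surely.
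\end{lemma}

\begin{proof}
Consider a null step, and condition on the past. In the randomized version, Fubini's theorem and the fundamental theorem of calculus give
\[
\E\,\xi^Td=\frac{\E\big[f_\lambda(w+rW+\tau d)-f_\lambda(w+rW)\big]}{\tau}
\ge-\frac{\|g\|}4-\frac{2Lr}\tau\ge-\frac{\|g\|}2 .
\]
In the deterministic version, this inequality holds without the expectation. Hence $\E\,\xi^Tg\le\|g\|^2/2$. Since $\|g\|,\|\xi\|\le L$, the choice $\alpha:=\|g\|^2/(8L^2)$ yields
\[
\E\|g^+\|^2\le\E\|g+\alpha(\xi-g)\|^2\le(1-\alpha)\|g\|^2+4\alpha^2L^2=\|g\|^2-\frac{\|g\|^4}{16L^2}.
\]
Define $\psi(t):=t/\delta^4$ for $0\le t\le\delta^2$, and $\psi(t):=2/\delta^2-1/t$ for $t\ge\delta^2$. This function is concave, increasing and continuously differentiable, with values in $[0,2/\delta^2]$. As $\psi'(\|g\|^2)=\|g\|^{-4}$, concavity gives
\[
\E\,\psi(\|g^+\|^2)\le\psi(\|g\|^2)-\frac1{16L^2}.
\]
Summing over the null steps proves the claim.
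\end{proof}

\subsection{Any number of objectives}\label{sec:any}
The first procedure tries to decrease every objective by a prescribed amount $m$. Its intermediate points may increase an objective, but by no more than $m$.

\begin{algo}[Common decrease by $m>0$ from $x$]\label{alg:any}\leavevmode
\begin{enumerate}
\item Set $\mu:=m/(1+\ln p)$, $\ell:=\min\{\eps/4,\ \delta\mu/(4L^2)\}$ and $y:=x$.
\item If $\max_iu_i(y)\le-m$, return $y$.
\item Set $\lambda_i:=e^{u_i(y)/\mu}/\sum_je^{u_j(y)/\mu}$, and open an aggregate for $\lambda$ and $\B(y,2\ell)$.
\item Test $(y,\ell)$ until it passes. Set $y:=y+\ell d$ and go to Step 2.
\end{enumerate}
\end{algo}

\begin{lemma}\label{any}
Suppose that one of the following holds:
\[
\text{\rm(a) } x\in S_0\text{ and }m\le\eps\delta/32;\qquad\text{\rm(b) } F(x)\le F(x_0)-m\mathbf 1 .
\]
Then Algorithm~\ref{alg:any} opens at most $1+64\max\{m/(\eps\delta),Q\}$ aggregates. If it halts with a certificate at $y$, then $x$ is $(\delta,\eps)$-critical in case {\rm(a)}, and $y$ is a $(\delta,\eps)$-critical point of $S_0$ in case {\rm(b)}.
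\end{lemma}

\begin{proof}
Let $\Phi(y):=\mu\ln\big(\frac1p\sum_ie^{u_i(y)/\mu}\big)$. Then $\Phi(x)=0$ and $\max_iu_i\le\Phi+m$. We show by induction that, after $k$ moves,
\begin{equation}\label{pot}
\Phi(y)\le-k\delta\ell/8 .
\end{equation}
Suppose that \eqref{pot} holds and that the algorithm reaches Step 3. Then $\max_iu_i(y)\le m$. Also, $-m<\max_iu_i(y)\le m-k\delta\ell/8$, so
\begin{equation}\label{short}
\|y-x\|\le k\ell<16m/\delta .
\end{equation}
In case (a), it follows that $\B(y,2\ell)\subset\B(x,\eps)$. In case (b), we have $y\in S_0$ and $\B(y,2\ell)\subset\B(y,\eps)$. Thus the objectives are $L$-Lipschitz on $\B(y,2\ell)$, and a certificate has the stated meaning.

When the test passes, the numbers $z_i:=f_i(y+\ell d)-f_i(y)$ satisfy $|z_i|\le L\ell$ and $\sum_i\lambda_iz_i\le-\delta\ell/4$. Hoeffding's lemma states that $\ln\E e^Z\le\E Z+b^2/2$ if $|Z|\le b$. Therefore
\[
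\Phi(y+\ell d)-\Phi(y)=\mu\ln\sum_i\lambda_ie^{z_i/\mu}
\le-\frac{\delta\ell}4+\frac{L^2\ell^2}{2\mu}\le-\frac{\delta\ell}8 ,
\]
which completes the induction. By \eqref{short}, Step 3 is reached only when
\[
k<16m/(\delta\ell)=64\max\{m/(\eps\delta),Q\}.\qedhere
\]
\end{proof}

\begin{remark}\label{naive}
Repeating Algorithm~\ref{alg:any} with the fixed target $m=\eps\delta/32$ gives a $(\delta,\eps)$-critical point after $O((M+1)Q\kappa^2)$ evaluations. This is the bound that direct smoothing provides. It exceeds the single-objective cost by the factor $Q\ge\kappa^2$.
\end{remark}

\subsection{Two objectives}
Let $p=2$ and $x\in S_0$. For $\theta\in[0,1]$, put
\[
h_\theta:=\theta u_1+(1-\theta)u_2,\qquad D:=u_1-u_2 .
\]
A point at which $h_\theta$ is negative and $D$ is nearly zero improves both objectives. We find such a point using only logarithmically many weights. Set
\[
\ell:=\eps/3,\qquad N:=\lceil32\kappa\rceil,\qquad s:=\ell/N .
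\]

The \emph{walk} for $\theta$ is defined as follows. Open one aggregate for the weight $(\theta,1-\theta)$ and the ball $\B(x,\eps)$, and put $y^\theta_0:=x$. For $k=0,\ldots,N-1$, test $(y^\theta_k,s)$ until it passes, and set $y^\theta_{k+1}:=y^\theta_k+sd$. The same aggregate is kept throughout the walk. By construction,
\begin{equation}\label{walk}
\|y^\theta_k-x\|\le\ell,\qquad h_\theta(y^\theta_k)\le-k\delta s/4\qquad(0\le k\le N).
\end{equation}

\begin{algo}[A descent step for two objectives]\label{alg:two}\leavevmode
\begin{enumerate}
\item Compute the walks for $0$ and $1$. If $D(y^0_N)\le0$, return $y^0_N$. If $D(y^1_N)>0$, return $y^1_N$.
\item Bisect $[0,1]$, computing a walk at each midpoint, until $a<b$ satisfy
\[
b-a\le1/N,\qquad D(y^a_N)>0\ge D(y^b_N).
\]
\item List the following pairs, in order, as $(w_j,\tau_j)$, $j=0,\ldots,4N$:
\begin{align*}
&(y^a_N,0),\ (y^a_N,s),\ \ldots,\ (y^a_N,\ell),\\
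&(y^a_{N-1},\ell),\ \ldots,\ (y^a_1,\ell),\ (x,\ell),\ (y^b_1,\ell),\ \ldots,\ (y^b_N,\ell),\\
&(y^b_N,\ell-s),\ \ldots,\ (y^b_N,0).
\end{align*}
Open an aggregate for $(a,1-a)$ and $\B(x,\eps)$.
\item With the current direction $d$, write $z_j:=w_j+\tau_jd$. By bisection on the index, find $j$ such that $D(z_j)>0\ge D(z_{j+1})$.
\item Test $(w_j,\tau_j)$ once. If it passes, return $z_j$. Otherwise, go to Step 4.
\end{enumerate}
\end{algo}

The points $z_0=y^a_N$ and $z_{4N}=y^b_N$ do not depend on $d$. Hence Step 4 always starts with the required signs, however the direction changes.

\begin{lemma}\label{two}
Algorithm~\ref{alg:two} either certifies that $x$ is $(\delta,\eps)$-critical, or returns $z\in\B(x,\eps)$ with $F(z)\le F(x)-(\eps\delta/24)\mathbf 1$. Its expected number of evaluations is $O(\kappa^2\log(2\kappa))$.
\end{lemma}

\begin{proof}
Every tested pair has $\|w-x\|\le\ell$ and $\tau\le\ell$, so it is admissible. All aggregates use $\B(x,\eps)$, so any certificate concerns $x$.

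If Step 1 returns $y^0_N$, then $u_1\le u_2=h_0\le-\delta\ell/4$ at that point. The case of $y^1_N$ is symmetric.

Suppose now that Step 3 is reached. The function $D$ is $2L$-Lipschitz on the ball, $D(x)=0$, and $h_a-h_b=(a-b)D$. Thus \eqref{walk} implies
\[
h_a(y^b_k)\le-k\delta s/4+2L\ell/N=-k\delta s/4+2Ls .
\]
In each listed pair, either $\tau_j=\ell$, or $w_j$ is the endpoint of a walk. In both cases,
\begin{equation}\label{list}
h_a(w_j)-\delta\tau_j/4\le-\delta\ell/4+2Ls .
\end{equation}
Consecutive points $z_j$ are at distance $s$, so the index found in Step 4 satisfies $0<D(z_j)\le2Ls$. If its pair passes, then $h_a(z_j)\le h_a(w_j)-\delta\tau_j/4$. Together with \eqref{list}, this gives
\[
\max\{u_1(z_j),u_2(z_j)\}=h_a(z_j)+(1-a)D(z_j)\le-\frac{\delta\ell}4+4Ls\le-\frac{\delta\ell}8=-\frac{\eps\delta}{24}.
\]

There are at most $2+\lceil\log_2N\rceil$ walks. Each has at most $N$ passing tests and, by Lemma~\ref{null}, at most $32\kappa^2$ null steps in expectation. Lemma~\ref{null} also applies to the aggregate of Step 3, even though the tested pair changes with $d$. Hence Steps 4 and 5 are executed at most $1+32\kappa^2$ times in expectation, and each execution takes $O(\log N)$ evaluations. Adding these costs proves the bound.
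\end{proof}

\subsection{Parallel evaluations}
For general $p$, Sperner's lemma can replace the intermediate value argument, provided that many weights are treated at once. A \emph{round} is a batch of evaluations whose arguments are all fixed in advance. Let $x\in S_0$ and $\ell:=\eps/3$.

Take a standard regular triangulation of $\Lambda$ whose simplices have $\ell_1$-diameter at most $1/(8\kappa)$, and pass to its barycentric subdivision. Let $V$ be the resulting vertex set. Color each vertex by the dimension of the face of which it is the barycenter. There are $p$ colors, and the vertices of any simplex have distinct colors.

Let $\varphi_\omega$, $\omega\in V$, be the piecewise affine hat functions. They are nonnegative and sum to one. At each point of $\Lambda$, at most one function of each color is positive. Choose a second triangulation, with vertex set $G$, so fine that
\begin{equation}\label{fine}
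\sum_{\omega\in V}|\varphi_\omega(\lambda)-\varphi_\omega(\lambda')|\le\frac1{16\kappa}
\end{equation}
whenever $\lambda,\lambda'\in G$ lie in one of its simplices. The hat functions are $O_p(\kappa)$-Lipschitz, so we may take $|V|=O_p(\kappa^{p-1})$ and $|G|=O_p(\kappa^{2p-2})$. Put $J:=\lceil\log_2(2|V|)\rceil$.

\begin{algo}[A parallel descent step]\label{alg:par}
Set $y(\lambda):=x$ for all $\lambda\in G$. For each color in turn, do the following in parallel for all $\omega\in V$ of that color.
\begin{enumerate}
\item Open $J$ independent aggregates for $\omega$ and $\B(x,\eps)$.
\item Each aggregate checks the inequality in Step 1 of Algorithm~\ref{alg:test} for all pairs
\[
\big(y(\lambda),\ \ell\varphi_\omega(\lambda)\big),\qquad\lambda\in G,\quad\varphi_\omega(\lambda)>0 .
\]
If some pair fails, the aggregate takes a null step for one failing pair. Repeat until one aggregate passes all these pairs, and call its direction $d_\omega$.
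\item Replace $y(\lambda)$ by $y(\lambda)+\ell\varphi_\omega(\lambda)d_\omega$ for these $\lambda$.
\end{enumerate}
After the last color, return a point $y(\lambda)$ that minimizes $\max_iu_i$.
\end{algo}

\begin{lemma}\label{par}
Algorithm~\ref{alg:par} either certifies that $x$ is $(\delta,\eps)$-critical, or returns $z$ with $F(z)\le F(x)-(\eps\delta/48)\mathbf 1$. It takes $O(p\kappa^2)$ rounds in expectation, each with $O_p(\kappa^{2p-2}\log(2\kappa))$ evaluations.
\end{lemma}

\begin{proof}
The moves of each $y(\lambda)$ have total length at most $\ell$, so all pairs are admissible. Suppose that no certificate occurs. At the end,
\[
y(\lambda)=x+\ell\sum_\omega\varphi_\omega(\lambda)d_\omega .
\]
If $\varphi_\omega(\lambda)>0$, then $\|\lambda-\omega\|_1\le1/(8\kappa)$, so $f_\lambda-f_\omega$ is $(\delta/8)$-Lipschitz on the ball. The corresponding move, of length $\tau$, decreases $f_\omega$ by at least $\delta\tau/4$. It therefore decreases $f_\lambda$ by at least $\delta\tau/8$. Summing over the moves, we obtain
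\[
\sum_i\lambda_iu_i(y(\lambda))\le-\delta\ell/8\qquad(\lambda\in G).
\]
Label each $\lambda\in G$ by an index $i$ with $\lambda_i>0$ and $u_i(y(\lambda))\le-\delta\ell/8$. By Sperner's lemma, some simplex of the second triangulation carries all $p$ labels. By \eqref{fine}, its points $y(\lambda)$ are within $\ell/(16\kappa)$ of one another. Each of them thus satisfies
\[
\max_iu_i\le-\delta\ell/8+\delta\ell/16=-\eps\delta/48 .
\]

It remains to count rounds. One repetition of Step 2 takes $O(1)$ rounds and $O(J|G|+J|V|)$ evaluations, over all $\omega$ of the current color. By Lemma~\ref{null} and Markov's inequality, an aggregate makes more than $64\kappa^2$ further null steps with probability at most $1/2$, from any state. By independence and a union bound, the color is finished within the next $\lfloor64\kappa^2\rfloor+1$ repetitions with probability at least $1-|V|2^{-J}\ge1/2$. So each color takes $O(\kappa^2)$ rounds in expectation.
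\end{proof}

\section{Finding a Clarke critical point}\label{sec:main}
\subsection{Computing a $(\delta,\eps)$-critical point}
We now repeat the descent steps until a certificate appears.

\begin{algo}[Finding a $(\delta,\eps)$-critical point]\label{alg:main}
Starting from $x_0$, compute $x_{k+1}$ from $x_k$ by one of the following rules, fixed in advance.
\begin{enumerate}
\item[(i)] Apply Algorithm~\ref{alg:any} with target $m_k$, where $m_0:=\eps\delta/32$ and $m_k:=2^{k-1}m_0$ for $k\ge1$.
\item[(ii)] If $p=2$, apply Algorithm~\ref{alg:two}.
\item[(iii)] Apply Algorithm~\ref{alg:par}.
\end{enumerate}
At the first certificate, return the point that Lemma~\ref{any}, \ref{two} or \ref{par} identifies as $(\delta,\eps)$-critical.
\end{algo}

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, and recall that $\kappa=L/\delta$, $M=\Delta/(\eps\delta)$ and $Q=(1+\ln p)\kappa^2$. The randomized version of Algorithm~\ref{alg:main} terminates almost surely. It returns a point $x$, a weight $\lambda\in\Lambda$ and a vector $g$ such that
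\[
F(x)\le F(x_0),\qquad g\in\partial_\eps f_\lambda(x),\qquad\|g\|\le\delta .
\]
Every serious step $x_k\to x_{k+1}$ decreases all objectives. With absolute constants in the $O(\cdot)$ notation, the expected cost under the three rules is
\begin{enumerate}
\item[\rm(i)] $O\big(M\kappa^2+Q\kappa^2\log(2Q)\big)$ evaluations;
\item[\rm(ii)] $O\big((M+1)\kappa^2\log(2\kappa)\big)$ evaluations;
\item[\rm(iii)] $O\big(p(M+1)\kappa^2\big)$ rounds.
\end{enumerate}
If the objectives are weakly upper semismooth, the deterministic version terminates finitely with the same guarantees. The bounds then hold surely, with each line search counted as one evaluation.
\end{theorem}

\begin{proof}
Under rule (ii), each serious step decreases all objectives by at least $\eps\delta/24$. There are therefore at most $24M$ serious steps, followed by one last call. Lemma~\ref{two} bounds the conditional expected cost of every call, which proves (ii). Part (iii) follows in the same way from Lemma~\ref{par}.

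Under rule (i), we have $m_k=\sum_{j<k}m_j$ for $k\ge1$. Thus, if call $k\ge1$ is made, then
\begin{equation}\label{slack}
F(x_k)\le F(x_0)-m_k\mathbf 1,\qquad\text{and hence}\qquad m_k\le\Delta .
\end{equation}
Case (a) of Lemma~\ref{any} applies to call $0$, and case (b) applies to all later calls. This proves the assertions about the output.

At most $7+\log_2Q$ calls have $m_k\le Q\eps\delta$, and each of them opens at most $65Q$ aggregates. Every other call opens at most $65m_k/(\eps\delta)$ aggregates. By \eqref{slack} and the geometric growth of $m_k$, the latter numbers sum to at most $130M$. So the total number of aggregates is at most
\[
130M+65Q(7+\log_2Q).
\]
Each has at most one passing test and costs $O(\kappa^2)$ evaluations in conditional expectation, by Lemma~\ref{null}. This proves (i).

In the deterministic version, Lemma~\ref{null} holds surely, and each line search is finite by Lemma~\ref{mifflin}.
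\end{proof}

\begin{remark}[Optimality]
Kornowski \cite[Theorem 3.1]{K1} proved the following for an absolute constant $c>0$. If $\kappa\ge1/c$ and $1/c\le M\le c\kappa^2$, then every zero-respecting first-order method needs at least $cM\kappa^2$ queries for some single objective. Such a method starts at the origin and uses only coordinates that have appeared in earlier subdifferentials. Taking $f_1=\cdots=f_p$ transfers this bound to our problem.

Thus (ii) is optimal up to one logarithm throughout this range. Part (i) is optimal up to logarithms when $M\asymp\kappa^2$. For fixed $L$ and $\Delta$, this is the regime $\eps\asymp\delta$, which is the one used in the experiments of \cite{MS}. When $M\ge Q\log(2Q)$, part (i) matches the best known single-objective bound up to an absolute constant.

The perturbation $rW$ takes our randomized methods outside the zero-respecting class. For semialgebraic objectives, however, one may take $r=0$, use arbitrary subgradients, and open each aggregate at the center of its ball. Lemma~\ref{null} remains valid, because such functions obey the chain rule almost everywhere on every segment \cite[Theorem 5.8]{DDKL}. The hard instance in \cite{K1} is semialgebraic, so on this class the upper and lower bounds hold in the same model.
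\end{remark}

Algorithm~\ref{alg:two} also applies to constrained problems. It replaces the sum of subdifferentials in the Fritz John certificate of \cite{GJ} by the subdifferential of the Lagrangian. Several constraints can be combined by taking their maximum.

\begin{corollary}
Consider $\min\{f(x):v(x)\le0\}$ with finite optimal value $f^*$ and a feasible point $x_0$. Suppose that $f$ and $v$ are $L$-Lipschitz on the $\eps$-ball around every feasible point, with $L\ge\delta$. Put $M:=(f(x_0)-f^*)/(\eps\delta)$. With $O((M+1)\kappa^2\log(2\kappa))$ evaluations in expectation, one can find a feasible $x$ and $\theta\in[0,1]$ such that
\[
\dist\big(0,\partial_\eps(\theta f+(1-\theta)v)(x)\big)\le\delta,\qquad(1-\theta)|v(x)|\le L\eps .
\]
\end{corollary}

\begin{proof}
At a feasible point $x$, apply Algorithm~\ref{alg:two} to $(f,v)$ if $v(x)>-L\eps$, and to $(f,f)$ otherwise. In both cases, a serious step preserves feasibility and decreases $f$ by at least $\eps\delta/24$. A certificate gives the two inequalities, with $\theta=1$ in the second case.
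\end{proof}

\subsection{Computing a Clarke critical point}
Suppose that $S_0$ is bounded, and choose positive sequences $\eps_\nu\downarrow0$ and $\delta_\nu\downarrow0$. Let $L\ge\delta_0$ be a Lipschitz constant for all objectives on the $\eps_0$-neighborhood of $S_0$. Put $\bar x_0:=x_0$. Let $\bar x_{\nu+1}$ be the output of Algorithm~\ref{alg:main}, started at $\bar x_\nu$ with parameters $(\delta_\nu,\eps_\nu)$.

\begin{theorem}\label{conv}
For the randomized version, the following holds almost surely. The sequence $\{\bar x_\nu\}$ is well defined and bounded, $F(\bar x_{\nu+1})\le F(\bar x_\nu)$ for all $\nu$, and every accumulation point satisfies Clarke's multiplier rule \eqref{crit}. For weakly upper semismooth objectives, the same holds for the deterministic version.
\end{theorem}

\begin{proof}
The set $S_0$ is compact, so Assumption~\ref{ass} holds at every stage. Theorem~\ref{main} gives termination and monotonicity, and all $\bar x_\nu$ lie in $S_0$.

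Let $\lambda^\nu$ be the weight returned with $\bar x_{\nu+1}$. Given an accumulation point $x^*$, pass to a subsequence on which $\bar x_{\nu+1}\to x^*$ and $\lambda^\nu\to\lambda^*\in\Lambda$. Fix $r>0$. For large $\nu$ in this subsequence, $\B(\bar x_{\nu+1},\eps_\nu)\subset\B(x^*,r)$. Applying the sum rule to $f_{\lambda^\nu}=f_{\lambda^*}+(f_{\lambda^\nu}-f_{\lambda^*})$ gives
\[
\dist\big(0,\partial_rf_{\lambda^*}(x^*)\big)\le\delta_\nu+L\|\lambda^\nu-\lambda^*\|_1\longrightarrow0 .
\]
Hence $0\in\partial_rf_{\lambda^*}(x^*)$ for every $r>0$, and so $0\in\partial f_{\lambda^*}(x^*)$.
\end{proof}

\section{Examples}\label{sec:ex}
The following family shows how much \eqref{sub} can miss. It also explains why our deterministic version uses subgradients of weighted sums. The family adapts an example of Warga discussed in \cite{KS}, and part (iv) uses a resisting oracle, as in \cite{Jordan}.

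Let $w\in\R^n$ be a unit vector orthogonal to $e_n$, and let $\phi:\R\to\R$ be $1$-Lipschitz with $\phi(0)=0$. Define
\begin{equation}\label{ex}
\begin{aligned}
f_1(x)&:=\max\{w^Tx,-1\}+\big(x_n+2\phi(w^Tx)\big),\\
f_2(x)&:=\max\{w^Tx,-1\}-\big(x_n+2\phi(w^Tx)\big).
\end{aligned}
\end{equation}
Here $x_n$ is the last coordinate of $x$. With the origin as starting point, Assumption~\ref{ass} holds with $L=\sqrt{10}$ and $\Delta=1$.

\begin{proposition}
Let $\delta<1/\sqrt5$ and $\eps\le1$.
\begin{enumerate}
\item[\rm(i)] The critical set and the Pareto set of \eqref{ex} both equal $\{x:w^Tx\le-1\}$. No point with $w^Tx\ge-1+\eps$ is $(\delta,\eps)$-critical.
\item[\rm(ii)] For a suitable $\phi$, every point of $\R^n$ is substationary.
\item[\rm(iii)] For $\phi=|\cdot|$, every $x$ with $w^Tx=0$ is substationary. It is also Clarke stationary for the improvement function $y\mapsto\max_i(f_i(y)-f_i(x))$ used in bundle methods. Nevertheless, both objectives decrease at unit rate along $-w-2e_n$.
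\item[\rm(iv)] Consider a deterministic method that receives, at each query point, both values and one arbitrary subgradient of each objective. If it makes at most $n-3$ queries, then its output fails to be $(\delta,\eps)$-critical for some instance with $\phi=|\cdot|$ and some valid choice of subgradients.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Points with $w^Tx\le-1$ minimize $f_1+f_2$, so they are Pareto optimal and critical. Fix $\lambda\in\Lambda$ and put $\theta:=\lambda_1-\lambda_2$. On the open set $\{w^Tx>-1\}$, all subgradients of $f_\lambda$ lie in the segment
\[
\{(1+2\theta\sigma)w+\theta e_n:|\sigma|\le1\}.
\]
Every point of this segment has squared norm at least $\max\{1-2|\theta|,0\}^2+\theta^2\ge1/5$. This excludes $(\delta,\eps)$-criticality when $w^Tx\ge-1+\eps$. It also excludes criticality, and hence Pareto optimality, when $w^Tx>-1$.

(ii) Take a measurable set $A\subset\R$ such that $A$ and its complement both have positive measure in every interval. Let $\phi'=1$ almost everywhere on $A$, and $\phi'=-1$ almost everywhere off $A$. Then $\partial\phi\equiv[-1,1]$. Whenever $w^Tx>-1$,
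\begin{equation}\label{pm}
\partial f_1(x)=[-1,3]\,w+e_n\ni e_n,\qquad\partial f_2(x)=[-1,3]\,w-e_n\ni-e_n .
\end{equation}
Thus \eqref{sub} holds at these points. It holds at the remaining points by (i).

(iii) Formula \eqref{pm} holds when $\phi=|\cdot|$ and $w^Tx=0$. Near such an $x$, the improvement function equals $w^Ty+\big|y_n-x_n+2|w^Ty|\big|$. Its limiting gradients at $x$ are $-w\pm e_n$ and $3w\pm e_n$, whose convex hull contains zero. Finally, $F(x-t(w+2e_n))=F(x)-t\mathbf 1$ for $0\le t\le1$.

(iv) Answer each query $y$ with the values $(y_n,-y_n)$ and the subgradients $(e_n,-e_n)$. The queries, the output and $e_n$ form at most $n-1$ vectors. Choose a unit vector $w$ orthogonal to all of them. By \eqref{pm}, the answers are valid for \eqref{ex}. The output satisfies $w^Tx=0$, so by (i) it is not $(\delta,\eps)$-critical.
\end{proof}

With the answers in (iv), the method of \cite{MS} stops at its starting point for every tolerance. On the same piecewise affine instances, the deterministic version of Algorithm~\ref{alg:main} finds a $(\delta,\eps)$-critical point after a number of line searches that does not depend on $n$. By (i), this point is within distance $\eps$ of the Pareto set.

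\section{Conclusion}\label{sec:con}
Descent methods for Lipschitz multiobjective problems need not stop at substationarity. They can certify Clarke's multiplier rule without worsening any objective. The cost matches the single-objective cost up to logarithms for two objectives in general, and for any number of objectives when $\eps\lesssim\delta$.

Two limitations remain. First, for $p\ge3$ and $\eps\gg\delta$, we do not know whether the additive $\widetilde O(\kappa^4)$ term is necessary for sequential methods. Theorem~\ref{main}(iii) removes it only by using batches whose size is exponential in $p$. Second, the deterministic bounds count line searches, each of which is finite but has no uniform bound on its length.

\end{document}
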